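\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\OPT}{\hat{o}}

\begin{document}
\title{How Fast Does the Distortion of Positional Voting Grow\\ with Representative Candidates?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider elections in a metric space in which $n$ candidates are sampled independently from the voter population and the winner is chosen by a positional scoring rule. Cheng, Dughmi and Kempe characterized the positional voting systems whose expected distortion is bounded by a constant, and left open how fast it grows for the others.

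We answer this question for every scoring rule. From the scores, we compute an explicit number $T\in[1,n]$, and show that the expected distortion, in the worst case over metric spaces and populations, is within universal constant factors of $n/T$. Whenever the distortion tends to infinity and is $o(n)$, we also obtain the leading constant: the distortion is $(1+o(1))\,n/T$. For example, it is asymptotic to $2n/\ln n$ for the Dowdall method, and to $2n/k$ for $k$-approval when $k\to\infty$ and $k=o(n)$. For convex rules and for all approval rules, a refined formula is accurate up to an additive $O(\log n)$, even when the distortion is linear. It shows that the distortions of Plurality and Veto are asymptotic to $0.687\ldots\cdot n$ and $0.298\ldots\cdot n$.
\end{abstract}

\section{Introduction}\label{sec:intro}

One way to compare voting systems is to regard them as approximation algorithms, which try to find a good candidate while seeing only rankings \cite{PR}. In the metric version of this approach \cite{ABP}, voters and candidates are points of a metric space, and each voter prefers nearer candidates. The cost of a candidate is his average distance to the voters, and the \emph{distortion} of an election is the winner's cost divided by the smallest cost of any candidate. See \cite{survey} for a survey.

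When an adversary places the candidates, the best distortion achievable by a deterministic rule is $3$ \cite{ABP,GHS,KK}. The familiar \emph{positional} rules, which award points according to the position of a candidate on a ballot, do much worse. Anshelevich et al.~\cite{ABP} showed that the distortion of Plurality and Borda Count is linear in the number $n$ of candidates, and that the distortion of Veto is not bounded in terms of $n$ at all.

Cheng, Dughmi and Kempe \cite{CDK17} proposed to study \emph{representative} candidates, who are drawn i.i.d.\ from the voter population. They first analyzed two candidates. In \cite{CDK18}, the work closest to ours, they treated arbitrary $n$, and proved a necessary and sufficient condition for a positional voting system to have constant expected distortion. Borda Count meets the condition, while Plurality, Veto and the Dowdall method do not. They also proved an upper bound of $n+1$ for every rule, and remarked that their construction can be adapted to give $\Omega(n)$ when voters approve or veto a constant number of candidates. For a general system that fails the condition, their theorem says only that the distortion is unbounded. They left the order of growth open, suggesting that their proof might be adapted to find it.

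Our main result (Theorem~\ref{thm:main}) replaces this dichotomy with a formula. To each scoring rule $g$ for $n$ candidates, we associate a \emph{critical size} $T\in[1,n]$. Roughly, $T/n$ is the size of the smallest remote minority that can elect one of its own members. We prove that the worst-case expected distortion $D(g)$ always satisfies
\[
\max\left\{\frac{n}{20T},\ \Big(1-5\sqrt{\tfrac{\ln(2T)}{T}}\Big)\frac nT-34\right\}\;\le\;D(g)\;\le\;\frac nT+31 .
\]
Hence every positional voting system has distortion $\Theta(n/T)$, and the systems characterized in \cite{CDK18} are those with $T=\Omega(n)$. Moreover, the bounds agree up to a factor $1+o(1)$ for every system whose distortion tends to infinity and is $o(n)$.

When the distortion is linear, the minority fields only a few candidates, and random fluctuations in their number affect the leading constant. Theorem~\ref{thm:refined} accounts for them with a second formula. It is accurate up to a factor $2$ and an additive $O(\log n)$ for all rules, and up to the additive term alone for convex rules and approval rules. We obtain the following values.
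\begin{center}
\begin{tabular}{lll}
\hline
Voting system & Stated in \cite{CDK18} & This paper\\
\hline
Plurality & $\Theta(n)$ & $0.687\ldots\cdot n+O(\log n)$\\
Veto & $\Theta(n)$ & $0.298\ldots\cdot n+O(1)$\\
Dowdall & unbounded, $\le n+1$ & $(2+o(1))\,n/\ln n$\\
$k$-approval, $k\to\infty$, $k=o(n)$ & unbounded, $\le n+1$ & $(2+o(1))\,n/k$\\
$k$-veto, $k\to\infty$, $k=o(n)$ & unbounded, $\le n+1$ & $(1+o(1))\,n/k$\\
\hline
\end{tabular}
\end{center}

We build on two ideas from \cite{CDK18}. The first is to compare a remote candidate with the average candidate near the center of the population. The second is to let a united minority face a majority that splits its vote. We also place voters halfway between two clusters, as in the two-candidate examples of \cite{ABP,CDK17}. The leading constants require two new steps. We show that populations spread over many distance scales are essentially no worse than populations with just two (Lemma~\ref{lem:scales}). We also construct an electorate in which the halfway voters elect a remote candidate, even though candidates from their own ranks are running as well (Lemma~\ref{lem:winner}).

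\section{Preliminaries}\label{sec:prelim}

\subsection{Voters, Candidates, and Distortion}

We use the model of \cite{CDK18}. The voters form a probability distribution $q$ on a metric space $(\Omega,d)$. A slate $C$ of $n\ge2$ candidates is drawn i.i.d.\ from $q$. Each voter $v$ ranks the candidates by non-decreasing distance, and $\pi_v(i)\in\{0,\dots,n-1\}$ is the position of candidate $i$ on her ballot. The \emph{cost} of a candidate or location $i$ is $c_i=\E_{v\sim q}[d(v,i)]$. We assume that costs are finite and that $q$ is not concentrated on a single point, so that $\inf_i c_i>0$.

A \emph{scoring rule} is a non-increasing function $g:\{0,\dots,n-1\}\to[0,1]$ with $g(0)=1$ and $g(n-1)=0$. It is \emph{convex} if $g(k)-g(k+1)$ is non-increasing in $k$. A \emph{positional voting system} specifies a scoring rule $g_n$ for each $n$. The winner $w$ is a candidate maximizing the score $\sigma(i)=\E_{v\sim q}[g(\pi_v(i))]$. We study
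\[
D(g)=\sup_{(\Omega,d),\,q}\ \E_C\left[\frac{c_w}{\min_{i\in C}c_i}\right].
\]
All of our bounds hold no matter how ties in distances or scores are broken.

\subsection{Thresholds and the Critical Size}

Write $x^+=\max(x,0)$. The two sums in the following definition are variants of those in the criterion of \cite{CDK18}.

\begin{definition}[Critical Size]\label{def:T}
For a scoring rule $g$ and $1\le j\le n$, let
\[
L=\sum_{k=0}^{n-1}(1-g(k)),\qquad G_j=\sum_{k=0}^{n-1}\big(g(k)-g(n-j)\big)^+,\qquad \theta_j=\frac{G_j}{L}.
\]
The numbers $\theta_j$ are the \emph{thresholds} of $g$, and its \emph{critical size} is
\[
T(g)=\min_{1\le j\le n}\frac{j+\max(j,n\theta_j)}{2}.
\]
\end{definition}

We have $L\ge1$ and $\theta_1\ge\dots\ge\theta_n=0$, so $1\le T(g)\le n$. To interpret the definition, suppose that a remote minority fields $j$ candidates. A majority voter puts the best of them in position $n-j$, about $G_j/n$ points behind an average majority candidate. A supporter who ranks him first puts him about $L/n$ points ahead. He therefore needs the support of about a $\theta_j$ fraction of the voters. A fraction $j/n$ must be remote in order to supply the candidates. The remaining supporters can live at half the distance, and so they count half in $T$.

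\begin{example}\label{ex:rules}
\begin{itemize}
\item In $k$-approval ($1\le k<n$), the first $k$ positions score $1$ and the others score $0$. Here $\theta_j=k/(n-k)$ for $j\le n-k$, and $\theta_j=0$ otherwise. Hence
\[
T=\min\Big\{\tfrac12\Big(1+\frac{nk}{n-k}\Big),\ n-k+1\Big\}.
\]
Plurality is $1$-approval, $k$-veto is $(n-k)$-approval, and Veto is $1$-veto.
\item The Dowdall method has $g(k)=\frac1{n-1}(\frac n{k+1}-1)$. Here $G_1=(1+o(1))\ln n$ and $L=n-G_1$. For $j\le\ln n$, we have $G_j\ge G_1-ng(n-j)=G_1-o(1)$. Hence $T=(\frac12+o(1))\ln n$.
\end{itemize}
\end{example}

The refined formula uses binomial tails. For $p\ge0$, let $P_j(p)=\Pr[\Bin(n,\min(p,1))\ge j]$. By Markov's inequality,
\begin{equation}\label{eq:markov}
P_j(p)\le\min(1,np/j).
\end{equation}

\begin{definition}[Value]\label{def:Phi}
The \emph{value} of a sequence $\theta_1\ge\dots\ge\theta_n=0$ is
\[
\Phi(\theta)=\sup\left\{\frac{P_j(p)+P_j(p')}{p+p'}\ :\ 1\le j\le n,\ p\ge\theta_j,\ p'\ge0,\ p+p'>0\right\}.
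\]
We write $\Phi(g)$ for the value of the thresholds of $g$.
\end{definition}

Exchanging $p$ and $p'$ shows that the supremum may be restricted to $p'\le p$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item $1\le\Phi(\theta)\le n$.
\item $\Phi(\lambda\theta)\le\Phi(\theta)/\lambda$ for $0<\lambda\le1$.
\item $\Phi(g)\le n/T(g)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. For the lower bound, take $j=n$ and $p=p'=1$. The upper bound follows from \eqref{eq:markov}.

2. If $p\ge\lambda\theta_j$, then $P_j(p)+P_j(p')\le P_j(p/\lambda)+P_j(p')\le\Phi(\theta)(p+p')/\lambda$.

3. Fix $j$, and let $t=\max(j,n\theta_j)$, $x=np\ge n\theta_j$ and $y=np'$. By \eqref{eq:markov}, it suffices to show that
\[
\min(1,x/j)+\min(1,y/j)\le\frac{2(x+y)}{j+t}.
\]
This is clear if $t=j$. Otherwise $x\ge t>j$. The inequality then holds at $y=0$ and at $y=j$. It follows for $0\le y\le j$ by linearity, and for $y>j$ because the left-hand side no longer increases.
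\end{proof}

\section{The Quantitative Characterization}\label{sec:main}

We can now state our main theorem. It needs no assumption on the scoring rule.

\begin{theorem}\label{thm:main}
Let $g$ be a scoring rule for $n\ge2$ candidates, and let $T=T(g)$. Then
\[
\max\left\{\frac{n}{20T},\ \Big(1-5\sqrt{\tfrac{\ln(2T)}{T}}\Big)\frac nT-34\right\}\;\le\;D(g)\;\le\;\frac nT+31 .
\]
\end{theorem}

Section~\ref{sec:upper} proves the upper bound, and Section~\ref{sec:lower} proves the lower bounds.

\begin{corollary}\label{cor:systems}
Let $(g_n)$ be a positional voting system.
\begin{enumerate}
\item $D(g_n)=\Theta(n/T(g_n))$, with universal constants. In particular, the expected distortion is bounded if and only if $T(g_n)=\Omega(n)$.
\item If $D(g_n)\to\infty$ and $D(g_n)=o(n)$, then $D(g_n)=(1+o(1))\,n/T(g_n)$.
\end{enumerate}
\end{corollary}

The first part holds because $T\le n$. It shows that the hypothesis of the second part is equivalent to $T(g_n)=o(n)$ and $T(g_n)\to\infty$, in which case all error terms in the theorem are $o(n/T)$. For rules with bounded $T$, the next theorem is more precise.

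\begin{theorem}\label{thm:refined}
Let $g$ be a scoring rule for $n\ge2$ candidates. Then $D(g)\le\Phi(g)+31$, and the following lower bounds hold with universal implied constants.
\begin{enumerate}
\item $D(g)\ge\Phi(g)/2-O(\log n)$.
\item If $g$ is convex, or if $g(k)=0$ for all $k\ge n/2$, then $D(g)\ge\Phi(g)-O(\log n)$.
\item If $g$ is $k$-approval with $k>n/2$, then $D(g)\ge\Phi(g)-3$.
\end{enumerate}
\end{theorem}

Parts 2 and 3 together cover $k$-approval for every $k$. For the rules of Example~\ref{ex:rules}, the two theorems give the following.

\begin{corollary}\label{cor:rules}
\begin{enumerate}
\item The Dowdall method has $D=(2+o(1))\,n/\ln n$.
\item For all $1\le k<n$, $k$-approval has $D=\Theta(n/\min(k,n-k))$. If $k\to\infty$ and $k=o(n)$, then $k$-approval has $D=(2+o(1))\,n/k$, and $k$-veto has $D=(1+o(1))\,n/k$.
\item Plurality has $D=\e^{-y_*}n+O(\log n)$, where $y_*>0$ solves $(2+y)\e^{-y}=2-1/\e$. Numerically, $\e^{-y_*}=0.687\ldots$.
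\item Veto has $D=\kappa n+O(1)$, where $\kappa=\max_{x>0}\frac{1-(1+x)\e^{-x}}{x}=0.298\ldots$.
\end{enumerate}
\end{corollary}

The lower bounds of Theorem~\ref{thm:refined}, and Corollary~\ref{cor:rules}, are proved in Section~\ref{sec:refined}.

\subsection{Upper Bound}\label{sec:upper}

We prove that $D(g)\le\Phi(g)+31$. By Lemma~\ref{lem:basic}, this gives the upper bounds of both theorems. The plan is as follows. If the winner is at distance about $r$ from the center, and $j$ candidates are that far out, then about a $\theta_j$ fraction of the voters must be at distance at least about $r/2$. This bounds the tail of the winner's distance by a binomial tail, which we then integrate over $r$.

Fix any location $\OPT$, and scale the metric so that $c_{\OPT}=1$. It suffices to prove that $\E[c_w]\le\Phi(g)+31$, because we may then let $\OPT$ approach the infimum of the cost. Write $r_x=d(x,\OPT)$. The triangle inequality gives $c_w\le1+r_w$. Call $\{x:r_x\le5\}$ the \emph{core}, and for $r\ge0$ let
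\[
H(r)=\Pr_{v\sim q}[r_v>r+5],\qquad N(r)=|\{i\in C:r_i>r+5\}|.
\]
Thus $N(r)\sim\Bin(n,H(r))$. Let $h=H(0)$ be the mass outside the core, and let $a=n-N(0)$ be the number of core candidates. Then
\begin{equation}\label{eq:budget}
\int_0^\infty H(r)\dd r=1-\E_{v}[\min(r_v,5)]\le1-5h,
\end{equation}
and in particular $h\le1/5$. The saving of $5h$ in \eqref{eq:budget} will pay for the errors caused by voters and candidates outside the core.

\begin{lemma}\label{lem:support}
Suppose that $r\ge0$ and $r_w>r+25$. Then $j=N(r)$ satisfies $j\ge1$ and
\[
(1-h)\,a\,\theta_j\le(n-j)\,H(r/2).
\]
\end{lemma}

\begin{proof}
The winner is counted by $N(r)$, so $j\ge1$. Also $a\le n-j$, and we may assume that $a\ge1$. Let $S=\{i\in C:r_i\le15\}$, and for each voter $v$ let
\[
\Delta(v)=\sum_{i\in S}\big(g(\pi_v(i))-g(\pi_v(w))\big).
\]
Since $w$ wins, $\E_v[\Delta(v)]\le0$. We bound $\Delta(v)$ from below in three ways.
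\begin{itemize}
\item Every voter has $\Delta(v)\ge-\sum_{i\in S}(1-g(\pi_v(i)))\ge-L$.
\item If $r_v\le r/2+5$, then $d(v,i)\le r/2+20<d(v,w)$ for all $i\in S$. Every term of $\Delta(v)$ is therefore non-negative.
\item Suppose that $v$ is in the core, so that the previous case applies as well. She is within distance $10$ of all core candidates, and at distance more than $10$ from all candidates outside $S$. Her first $a$ positions are thus held by members of $S$. The $n-j$ candidates with $r_i\le r+5$ are within distance $r+10<d(v,w)$ of her, so $\pi_v(w)\ge n-j$. Hence
\[
\Delta(v)\ge\sum_{k=0}^{a-1}\big(g(k)-g(n-j)\big)\ge\frac{a}{n-j}\,G_j,
\]
because the sum consists of the $a$ largest of the $n-j$ terms in $G_j=\sum_{k<n-j}(g(k)-g(n-j))$.
\end{itemize}
Together, these bounds give $0\ge(1-h)\frac a{n-j}G_j-H(r/2)\,L$.
\end{proof}

The next lemma performs the integration without any loss. The ratio in Definition~\ref{def:Phi} corresponds to a tail function that equals $p$ on $[0,1)$, equals $p'$ on $[1,2)$, and vanishes afterwards. The lemma says that no other tail function has a larger ratio. We defer its proof to Section~\ref{sec:scales}.

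\begin{lemma}\label{lem:scales}
Let $\theta_1\ge\dots\ge\theta_n=0$, and let $H:[0,\infty)\to[0,1]$ be non-increasing and integrable. Define $J(r)=\min\{j\ge1:\theta_j\le H(r/2)\}$. Then
\[
\int_0^\infty P_{J(r)}(H(r))\dd r\le\Phi(\theta)\int_0^\infty H(r)\dd r .
\]
\end{lemma}

To combine the two lemmas, we must deal with the random factor $a/(n-j)$. Let $\theta'_j=\theta_j$ for $j\le n/2$, and $\theta'_j=0$ for $j>n/2$. By \eqref{eq:markov} and Lemma~\ref{lem:basic},
\[
\Phi(\theta')\le\max(\Phi(g),2)\le\Phi(g)+1 .
\]
Fix $r\geq 0$, and let $I=N(0)-N(r)$. If $j=N(r)\le n/2$, then $\frac a{n-j}=1-\frac I{n-j}\ge(1-2I/n)^+$. By Lemma~\ref{lem:support}, the event $r_w>r+25$ therefore implies
\begin{equation}\label{eq:event}
N(r)\ge1\quad\text{and}\quad(1-h)(1-2I/n)^+\,\theta'_{N(r)}\le H(r/2).
\end{equation}
Conditioned on $N(r)=j$, the variable $I$ has distribution $\Bin\big(n-j,\frac{h-H(r)}{1-H(r)}\big)$, which is stochastically dominated by $\Bin(n,h)$. Increasing $I$ preserves \eqref{eq:event}. So the probability of \eqref{eq:event} does not decrease if we replace $I$ by a variable $Y\sim\Bin(n,h)$ that is independent of the slate. With $\Lambda=(1-h)(1-2Y/n)^+$, we obtain
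\[
\Pr[r_w>r+25]\le\Pr\big[N(r)\ge1\text{ and }\Lambda\theta'_{N(r)}\le H(r/2)\big].
\]
For fixed $\Lambda$, the event on the right is $N(r)\ge J(r)$, where $J$ is defined from the sequence $\Lambda\theta'$. Integrating over $r$, and using Lemma~\ref{lem:scales} and \eqref{eq:budget}, we get
\begin{equation}\label{eq:almost}
\E[r_w]\le25+(1-5h)\,\E[\Phi(\Lambda\theta')].
\end{equation}
If $Y\le n/4$, then $1/\Lambda\le(1+4Y/n)/(1-h)$, and we use part 2 of Lemma~\ref{lem:basic}. Otherwise, we use $\Phi(\Lambda\theta')\le n$. By Chebyshev's inequality, $\Pr[Y>n/4]\le\frac{16h}{n(1-4h)^2}$. Therefore
\[
(1-5h)\,\E[\Phi(\Lambda\theta')]\le\frac{(1-5h)(1+4h)}{1-h}\,\Phi(\theta')+\frac{16h(1-5h)}{(1-4h)^2}\le\Phi(\theta')+4 .
\]
The last step uses $(1-5h)(1+4h)\le1-h$ and $4h(1-5h)\le(h+1-5h)^2$. Substituting into \eqref{eq:almost} gives $\E[c_w]\le1+25+(\Phi(g)+1)+4=\Phi(g)+31$, as required.

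\subsubsection{Proof of Lemma~\ref{lem:scales}}\label{sec:scales}

Let $\rho=\Phi(\theta)\ge1$, and define the surplus
\[
U_j=\max_{0\le z\le1}\big(P_j(z)-\rho z\big)\ge0 .
\]
By the definition of $\Phi$,
\begin{equation}\label{eq:deficit}
P_j(p)-\rho p\le-U_j\qquad\text{whenever }p\ge\theta_j .
\end{equation}
We extend this to pairs of indices, by showing that
\begin{equation}\label{eq:potential}
P_j(p)-\rho p\le U_j-2U_\ell\qquad\text{whenever }j\le\ell\text{ and }\theta_\ell\le p\le1 .
\end{equation}
If $U_\ell=0$, this follows from the definition of $U_j$. Otherwise, let $z$ attain the maximum defining $U_\ell$. Then $0<z<1$, because $\rho\ge1$, and $z<\theta_\ell\le p$ by \eqref{eq:deficit}. At an interior maximum, $P_\ell''(z)\le0$. Since $P_\ell'(z)$ is a positive multiple of $z^{\ell-1}(1-z)^{n-\ell}$, this forces $z\ge\frac{\ell-1}{n-1}$. The function $x^k(1-x)^{n-k}$ is non-increasing on $[k/n,1]$, so
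\[
P_j(x)-P_\ell(x)=\sum_{k=j}^{\ell-1}\binom nk x^k(1-x)^{n-k}
\]
is non-increasing on $[z,1]$. Consequently,
\[
P_j(p)-P_\ell(p)\le\big(P_j(z)-\rho z\big)-\big(P_\ell(z)-\rho z\big)\le U_j-U_\ell .
\]
Adding \eqref{eq:deficit} for the index $\ell$ proves \eqref{eq:potential}.

The function $J$ is non-decreasing, and $\theta_{J(2r)}\le H(r)$ by definition. So \eqref{eq:potential} applies with $j=J(r)$, $\ell=J(2r)$ and $p=H(r)$, and gives
\[
P_{J(r)}(H(r))-\rho H(r)\le U_{J(r)}-2U_{J(2r)} .
\]
Since $H(r)\to0$, we have $\theta_{J(r)}=0$ for large $r$. For such $r$, \eqref{eq:deficit} with $p=0$ gives $U_{J(r)}=0$. Thus $U_{J(r)}$ is integrable, and by a change of variables the right-hand side has integral zero over $[0,\infty)$. \qed

\subsection{Lower Bound}\label{sec:lower}

Our construction has three clusters: a majority $A$, a far cluster $F$ at distance $2$ from $A$, and a middle cluster $M$ at distance about $1$ from both. The candidates from $A$ split their votes evenly, while all voters agree on the best candidate from $F$. The voters in $M$ support this candidate, but contribute only half as much to the optimal cost as the voters in $F$.

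The difficulty is that $M$ also supplies candidates, whom the majority prefers to those from $F$. To keep them from winning, we let a small part $M_1$ of $M$ rank them last.

The construction has the following parameters.
\begin{itemize}
\item Numbers $0<p<1$, $0\le p'\le p$ and $0\le\mu\le p-p'$. There are four groups $A,M_0,M_1,F$, of masses $1-p$, $p-p'-\mu$, $\mu$ and $p'$, respectively. We write $M=M_0\cup M_1$.
\item A choice of whether $M$ is \emph{split} or \emph{united}. The cluster $A$ is always split, and $F$ is always united.
\item An integer $K\ge4$, which will tend to infinity while everything else is fixed. We write $\gamma=1/K$ and $[K]=\{0,\dots,K-1\}$.
\end{itemize}

\begin{definition}\label{def:metric}
A location $x$ consists of a group, a label $\ell_x\in[K]$, and a function $\xi_x:[K]\to[K]$. The mass of each group is spread uniformly over its locations. The base distance $d_0$ depends only on the groups:
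\[
\begin{array}{c|cccc}
d_0&A&M_0&M_1&F\\\hline
A&0&1+3\gamma&1+\gamma&2\\
M_0&1+3\gamma&1+2\gamma&1+2\gamma&1\\
M_1&1+\gamma&1+2\gamma&1+2\gamma&1\\
F&2&1&1&0
\end{array}
\]
Let $\psi_x=\ell_x$ if $x$ is in a united cluster, and $\psi_x=0$ otherwise. Let $\eta(x,y)=(\xi_x(\ell_y)+\xi_y(\ell_x))\bmod K$. We set $d(x,x)=0$, and for $x\ne y$,
\[
d(x,y)=d_0(x,y)+\gamma\left(1+\frac{K(\psi_x+\psi_y)+\eta(x,y)}{2K^2}\right).
\]
\end{definition}

\begin{proposition}
The function $d$ is a metric.
\end{proposition}

\begin{proof}
Symmetry and positivity are clear. Let $x,y,z$ be distinct. If $d_0(x,z)=0$ or $d_0(z,y)=0$, then $z$ shares a group with $x$ or $y$, and $d_0(x,y)=d_0(x,z)+d_0(z,y)$. Otherwise $d_0(x,z)+d_0(z,y)\ge2\ge d_0(x,y)$. The term added to $d_0$ lies in $[\gamma,2\gamma)$, so it satisfies the triangle inequality too.
\end{proof}

For a given slate, let $a,m,f$ be the numbers of candidates from $A,M,F$, and let $b=m+f=n-a$. Their joint distribution does not depend on $K$, and we have $f\sim\Bin(n,p')$ and $b\sim\Bin(n,p)$.

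If the candidates have distinct labels, we define the \emph{ideal election} as follows. Voters rank the candidates in blocks:
\[
\begin{array}{ll}
\text{voters in }A:&A\succ M_1\succ M_0\succ F,\\
\text{voters in }M_0\cup F:&F\succ M\succ A,\\
\text{voters in }M_1:&F\succ A\succ M.
\end{array}
\]
A block from a united cluster is ordered by increasing label, and a block from a split cluster is ordered uniformly at random. The \emph{leader} of a united cluster is its candidate with the smallest label. We write $\bar\sigma(i)$ for the expected score of $i$ in the ideal election, and say that $i$ \emph{beats} $i'$ if $\bar\sigma(i)>\bar\sigma(i')$.

Let $\mathcal E$ be the event that $a\ge1$ and the counts $(a,m,f)$ guarantee that some candidate outside $A$ beats all candidates from $A$. Let $\mathcal E_F\subseteq\mathcal E$ be the event that $a\ge1$ and the counts guarantee that some candidate from $F$ beats all candidates outside $F$. Lemma~\ref{lem:ideal} bounds the distortion in terms of these events, and Lemma~\ref{lem:winner} gives conditions under which they occur.

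\begin{lemma}\label{lem:ideal}
$\displaystyle D(g)\ge(1-p)\cdot\frac{\Pr[\mathcal E]+\Pr[\mathcal E_F]}{p+p'}$.
\end{lemma}

\begin{proof}
The candidates have distinct labels with probability at least $1-n^2/K$. Fix such a slate, and draw a voter $v$ from any one group. With probability at least $1-n/K$, her label differs from those of all candidates. Given her label, the $n$ numbers $\eta(v,i)$ are independent and uniform on $[K]$, because the numbers $\xi_v(\ell_i)$ are. They are distinct with probability at least $1-n^2/K$, and in that case their order is uniformly random.

Distinct base distances differ by at least $\gamma$. So $v$ then ranks the candidates $i$ lexicographically by $(d_0(v,i),\psi_i,\eta(v,i))$, as in the ideal election. It follows that $|\sigma(i)-\bar\sigma(i)|\le2n^2/K$ for all $i$. The ideal scores range over a finite set that does not depend on $K$. For large $K$, a candidate who is beaten in the ideal election therefore cannot win the actual one.

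As $K\to\infty$, the cost of a candidate from $A$ tends to $(p-p')+2p'=p+p'$. Given distinct labels, the winner's cost is at least $1-p$ under $\mathcal E$, and at least $2(1-p)$ under $\mathcal E_F$. Letting $K\to\infty$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:winner}
Suppose that $a\ge1$.
\begin{enumerate}
\item If $f\ge1$ and $(p-\mu)a>n\theta_f$, the leader of $F$ beats all candidates from $A$.
\item If $f=0$, $m\ge1$, $M$ is united and $(p-\mu)a>n\theta_1$, the leader of $M$ beats all candidates from $A$.
\item If $f\ge1$, $M$ is split, $n\mu\ge pb$ and $\min(b,pa)>n\theta_f$, the leader of $F$ beats all candidates from $M$.
\item If $f\ge1$ and $\mu>g(a)$, the leader of $F$ beats all candidates from $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u$ be the leader in question, and let $i$ be the candidate he is compared with.

\emph{Parts 1 and 2.} Let $j=\max(f,1)$. The voters in $M_0\cup F$ have mass $p-\mu$. They rank $u$ first, and place $i$ uniformly among the last $a$ positions. By monotonicity of $g$, the expected advantage of $u$ on such a ballot is at least $L/n$. Every other voter ranks $u$ in position $n-j$ or better, and places $i$ uniformly in a block of $a$ positions. The expected advantage of $i$ on her ballot is at most $G_j/a$. Thus
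\[
\bar\sigma(u)-\bar\sigma(i)\ge(p-\mu)L/n-G_j/a>0 .
\]

\emph{Part 3.} We measure scores relative to $g(a)=g(n-b)$. Let $V=\sum_{k=a}^{n-1}(g(a)-g(k))$. Then
\begin{equation}\label{eq:split}
n(1-g(a))+V=L+G_b\ge L\qquad\text{and}\qquad G_f\ge G_b+a\big(g(a)-g(n-f)\big).
\end{equation}
Consider the three kinds of voters.
\begin{itemize}
\item Voters in $A$ rank $i$ in position $a$ or worse, and $u$ in position $n-f$. By \eqref{eq:split}, the advantage of $i$ is at most $(G_f-G_b)/a$.
\item Voters in $M_0\cup F$ give $u$ one point, and place $i$ uniformly among positions $f,\dots,b-1$. The expected score of $i$ is at most the average over the first $b$ positions, which is at most $g(a)+G_b/b$.
\item Voters in $M_1$ give $u$ one point, and place $i$ uniformly among the last $m$ positions. The expected score of $i$ is at most the average over the last $b$ positions, which equals $g(a)-V/b$.
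\end{itemize}
Summing these contributions, and then using $\mu/b\ge p/n$ and \eqref{eq:split}, we get
\begin{align*}
\bar\sigma(u)-\bar\sigma(i)&\ge p(1-g(a))+\frac{\mu V}{b}-\frac{pG_b}{b}-\frac{G_f-G_b}{a}\\
&\ge\frac{pL}{n}-G_f\max\Big(\frac pb,\frac1a\Big)
\;=\;\frac{pL}{n}\Big(1-\frac{n\theta_f}{\min(b,pa)}\Big)\;>\;0 .
\end{align*}

\emph{Part 4.} All voters outside $A$ rank $u$ first, and all voters in $A\cup M_1$ rank $i$ in position $a$ or worse. Hence $\bar\sigma(u)-\bar\sigma(i)\ge\mu(1-g(a))-(1-p)g(a)\ge\mu-g(a)>0$.
\end{proof}

It remains to choose the parameters. Let $j$ attain the minimum in Definition~\ref{def:T}, and let $t=\max(j,n\theta_j)$, so that $j+t=2T$.

\paragraph{The first lower bound of Theorem~\ref{thm:main}.}
Let $p=2t/n$. If $p>1/5$, then $n<20T$, and the bound follows from $D(g)\ge1$. Otherwise, take $p'=p$ and $\mu=0$, so that $M$ has no mass. If $j\le f<n/2$, then $pa>t\ge n\theta_f$, and $\mathcal E_F$ occurs by part 1 of Lemma~\ref{lem:winner}. The variable $f$ has mean $2t$ and variance at most $2t$. The one-sided Chebyshev inequality and Markov's inequality give
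\[
\Pr[f\le j-1]\le\frac{2t}{2t+(t+1)^2}\le\frac13,\qquad\Pr[f\ge n/2]\le2p\le\frac25 .
\]
So $\Pr[\mathcal E_F]\ge\frac4{15}$, and Lemma~\ref{lem:ideal} yields $D(g)\ge\frac45\cdot\frac4{15p}\ge\frac n{10t}\ge\frac n{20T}$.

\paragraph{The second lower bound of Theorem~\ref{thm:main}.}
Let $\varepsilon=\sqrt{\ln(2T)/T}$ and $s=3\varepsilon T+20T^2/n$. If $s>T$, then $5\varepsilon+34T/n>1$, and the claimed bound is negative. So assume that $s\le T$. This implies $T\le n/20$ and $T\ge9\ln(2T)$. The latter gives first $T>6$ and then $T>16$, so $2/T\le\varepsilon/2$. Let $M$ be split, and take
\[
p=\frac{t+2s}{n},\qquad p'=\frac{j+s}{n},\qquad\mu=\frac sn .
\]
Bernstein's inequality states that a binomial variable with mean $\nu$ deviates from $\nu$ by $s$ or more with probability at most $2\exp(-s^2/(2\nu+2s/3))$. Both $f$ and $b$ have mean at most $4T$, so for each of them this probability is at most $2\exp(-s^2/(9T))\le1/T$. With probability at least $1-2/T$, we therefore have $f>j$ and $t<b<t+3s\le5T$. In that case $a\ge1$, $n\theta_f\le t<b$, and
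\[
pb\le\frac{20T^2}{n}<s=n\mu,\qquad(p-\mu)a\ge t+s-pb>t .
\]
By parts 1 and 3 of Lemma~\ref{lem:winner}, $\mathcal E_F$ occurs. Lemma~\ref{lem:ideal} now gives
\[
D(g)\ge\Big(1-\frac{4T}n\Big)\Big(1-\frac2T\Big)\frac{2n}{2T+3s}
\ge\frac nT\Big(1-\frac{4T}{n}-\frac2T-\frac{3s}{2T}\Big)
\ge(1-5\varepsilon)\frac nT-34 .
\]
This finishes the proof of Theorem~\ref{thm:main}. \qed

\section{Proofs of Theorem~\ref{thm:refined} and Corollary~\ref{cor:rules}}\label{sec:refined}

\begin{proof}[Proof of Theorem~\ref{thm:refined}]
The upper bound was proved in Section~\ref{sec:upper}. For the lower bounds, we use the same construction as before, with masses close to those that are optimal in Definition~\ref{def:Phi}. Write $\Phi=\Phi(g)$, and choose $j$, $p_0\ge\theta_j$ and $p_0'\le p_0$ with
\[
R:=\frac{P_j(p_0)+P_j(p_0')}{p_0+p_0'}\ge\Phi-1 .
\]

For parts 1 and 2, let $\beta=48/\Phi+2(\log_2n)/n$. Since $\Phi\le n$, we have $\beta\Phi=O(\log n)$. If $\beta>1/20$, then $\Phi=O(\log n)$ and there is nothing to prove. So assume that $\beta\le1/20$. Then $\Phi\ge960$ and $R\ge\Phi/2$, so \eqref{eq:markov} gives $p_0\le4/\Phi$ and $j\le2n/\Phi$. We also have $p_0\ge n^{-2}$. Indeed, if $j=1$, then $p_0\ge\theta_1\ge1/n$. If $j\ge2$, then $P_j(z)\le n^2z^2$ for all $z$, and so $1\le R\le n^2p_0$.

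Let $p_1=(1+\beta)p_0$ and $p=(1+11\beta)p_1$. Then $p\le2p_0$ and $p_0/p\ge1-12\beta$. The mean of $b$ is at most $8n/\Phi\le\beta n/6$. The Chernoff bound $\Pr[X\ge x]\le2^{-x}$, valid for binomial $X$ and $x\ge6\,\E[X]$, gives
\begin{equation}\label{eq:few}
\Pr[b>\beta n]\le2^{-\beta n}\le n^{-2}\le p .
\end{equation}

\emph{Part 1.} Take $p'=p$ and $\mu=0$. If $j\le f\le\beta n$, then $pa\ge(1-\beta)pn>p_0n\ge n\theta_f$, so $\mathcal E_F$ occurs. By Lemma~\ref{lem:ideal}, \eqref{eq:few}, and $R\le2P_j(p_0)/p_0$,
\[
D(g)\ge(1-p)\frac{P_j(p)-p}{p}\ge\frac{P_j(p_0)}{p}-2\ge(1-12\beta)\frac R2-2\ge\frac\Phi2-O(\log n).
\]

\emph{Part 2.} The only property of $g$ that we use is
\begin{equation}\label{eq:thin}
g(n-i)\le8iG_1/n^2\qquad\text{for }1\le i\le n/2 .
\end{equation}
This is trivial if $g(k)=0$ for all $k\ge n/2$. If $g$ is convex, then $g(n-1)=0$ implies that $g(k)\ge\frac{n-i-k}{i}\,g(n-i)$ for $k\le n-i$. Summing over $k$ gives $G_1\ge\frac{(n-i)^2}{2i}\,g(n-i)$, and \eqref{eq:thin} follows.

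By \eqref{eq:thin}, $G_j\ge G_1-ng(n-j)\ge(1-16/\Phi)G_1$. Hence $\theta_1\le p_0/(1-\beta/3)\le p_1$. Let $M$ be united, and take $p'=p_0'$ and $\mu=9\beta p_1\le p-p'$. Whenever $1\le b\le\beta n$, we have
\[
(p-\mu)a\ge(1+2\beta)(1-\beta)p_1n>n\theta_1,\qquad g(a)\le\frac{8\beta G_1}{n}\le8\beta\theta_1<\mu .
\]
By parts 1, 2 and 4 of Lemma~\ref{lem:winner}, $\mathcal E$ then occurs, and so does $\mathcal E_F$ if $f\ge1$. Using Lemma~\ref{lem:ideal}, \eqref{eq:few} and $P_1\ge P_j$, we conclude that
\[
D(g)\ge(1-p)\frac{P_1(p)+P_1(p')-2p}{p+p'}\ge\frac{p_0}{p}R-4\ge\Phi-O(\log n).
\]

\emph{Part 3.} We may assume that $\Phi>3$, so $R>2$ and $p_0<1$. Every non-zero threshold equals $k/(n-k)>1$, so $\theta_j=0$. One of $p_0,p_0'$, which we now call $p$, is positive and satisfies $P_j(p)/p\ge R$. Take $p'=p$ and $\mu=0$. By part 1 of Lemma~\ref{lem:winner}, $\mathcal E_F$ occurs whenever $j\le f<n$. Hence
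\[
D(g)\ge(1-p)\frac{P_j(p)-p^n}{p}\ge R-2\ge\Phi-3 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rules}]
Parts 1 and 2 follow from Theorem~\ref{thm:main} and Example~\ref{ex:rules}. For the other two parts, Theorem~\ref{thm:refined} shows that it suffices to compute $\Phi$ up to an additive constant.

For Plurality, $\theta_j=1/(n-1)$ for all $j<n$. So $j=1$ is the best of these indices, while $j=n$ gives a ratio of at most $1$. Uniformly in $x\ge0$, we have $P_1(x/n)=1-\e^{-x}+O(1/n)$. Hence
\[
\Phi=n\cdot\sup_{x\ge n/(n-1),\ y\ge0}\frac{2-\e^{-x}-\e^{-y}}{x+y}+O(1).
\]
The function $\varphi(y)=1-\e^{-y}-\e^{-y_*}y$ is concave, with its maximum at $y_*=0.375\ldots<1$. For $x\ge1$ and $y\ge0$, it follows that $\varphi(x)+\varphi(y)\le\varphi(1)+\varphi(y_*)=0$, where the equality is the definition of $y_*$. So the supremum is at most $\e^{-y_*}$, and the choice $x=n/(n-1)$, $y=y_*$ comes within $O(1/n)$ of this value.

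For Veto with $n\ge4$, the index $j=1$ has $\theta_1=n-1$ and gives a ratio of at most $1$. All other thresholds vanish, so $\Phi=n\cdot\sup_{x>0}P_2(x/n)/x$. For $x>4$, this ratio and the one defining $\kappa$ are both below $1/4<\kappa$. For $x\le4$, we use Le Cam's inequality: the total variation distance between $\Bin(n,x/n)$ and the Poisson distribution with mean $x$ is at most $x^2/n$. The two ratios therefore differ by at most $4/n$, and $\Phi=\kappa n+O(1)$.
\end{proof}

\section{Conclusions}

With representative candidates, the expected distortion of every scoring rule is within constant factors of $n/T$. It is asymptotically equal to $n/T$ whenever it tends to infinity and is sublinear. In that range, a majority, a remote minority, and one group halfway between them already form an asymptotically worst electorate.

Two questions about constants remain. For systems with bounded distortion, such as Borda Count, our additive errors are too large to identify the limit, and we do not improve the constants reported in \cite{CDK18}. For systems with linear distortion that are not covered by parts 2 and 3 of Theorem~\ref{thm:refined}, we determine the leading constant only up to a factor of $2$. Finally, our lower bounds use general metric spaces, and it would be interesting to know what replaces $T$ in spaces of low dimension.

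\begin{thebibliography}{9}
\bibitem{ABP} E.~Anshelevich, O.~Bhardwaj, and J.~Postl. Approximating optimal social choice under metric preferences. In \emph{Proc.\ AAAI}, 2015.
\bibitem{survey} E.~Anshelevich, A.~Filos-Ratsikas, N.~Shah, and A.~A. Voudouris. Distortion in social choice problems: The first 15 years and beyond. In \emph{Proc.\ IJCAI}, pages 4294--4301, 2021.
\bibitem{CDK17} Y.~Cheng, S.~Dughmi, and D.~Kempe. Of the people: Voting is more effective with representative candidates. In \emph{Proc.\ EC}, 2017. arXiv:1705.01736.
\bibitem{CDK18} Y.~Cheng, S.~Dughmi, and D.~Kempe. On the distortion of voting with multiple representative candidates. In \emph{Proc.\ AAAI}, 2018. arXiv:1711.07600.
\bibitem{GHS} V.~Gkatzelis, D.~Halpern, and N.~Shah. Resolving the optimal metric distortion conjecture. In \emph{Proc.\ FOCS}, 2020.
\bibitem{KK} F.~E. Kizilkaya and D.~Kempe. Plurality Veto: A simple voting rule achieving optimal metric distortion. In \emph{Proc.\ IJCAI}, 2022.
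\bibitem{PR} A.~D. Procaccia and J.~S. Rosenschein. The distortion of cardinal preferences in voting. In \emph{Proc.\ Cooperative Information Agents}, 2006.
\end{thebibliography}

\end{document}
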